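# A Memory Lower Bound for One-Pass Ranking with Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Im and Montazer Qaem introduced the problem of ordering $n$ objects from all their pairwise comparisons when $x^*$ objects may be discarded as outliers. Their approximation algorithms use $\tilde O(n^2)$ memory. We ask how far this can be reduced when each comparison is read once. Without outliers, $\tilde O(n)$ bits are known to suffice. We prove that with outliers, every constant-factor approximation needs $n^{4/3-o(1)}$ bits for the worst choice of $x^*$, even with unlimited running time and even when the non-outliers are perfectly consistent. The bound therefore also holds for Feedback Vertex Set in tournaments. The exponent cannot be raised above $3/2$: we give one-pass, exponential-time, constant-factor approximations using $\tilde O(n^{3/2})$ and $\tilde O(n+x^{*2})$ bits.

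**Keywords:** Rank aggregation · outliers · lower bounds · streaming algorithms.

## 1 Introduction

A ranking of $n$ objects takes $O(n\log n)$ bits to write down, while the pairwise comparisons behind it take $N=\Theta(n^2)$ bits. One would like to summarize the comparisons as they arrive and to rank from the summary alone. This is possible for the Minimum Feedback Arc Set Tournament problem (FAST), which asks for an ordering of a tournament with the fewest backward edges: $\tilde O(n)$ bits yield a $(1+\epsilon)$-approximation [5]. This paper shows that no such summary exists for the following extension, due to Im and Montazer Qaem [11].

**FAST with Outliers (FASTO).** The input is a tournament $T=(V,E)$ and integers $1\le x^*\le n$ and $y^*\ge0$. It is promised that after deleting some set of at most $x^*$ vertices, the rest can be ordered with at most $y^*$ backward edges. An *$(\alpha,\beta)$-approximation* outputs at most $\alpha x^*$ outliers and an ordering of the other vertices with at most $\beta y^*$ backward edges. The case $y^*=0$ is Feedback Vertex Set in tournaments.

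**One-Pass Algorithms.** The algorithm knows $V$, $x^*$ and $y^*$. Each edge then arrives exactly once, in an order fixed beforehand by an adversary. We count bits of memory. Running time and read-only random bits are free.

### 1.1 Why Outliers Make a Difference

An acyclic tournament can be recovered from its in-degrees. If we knew the outliers beforehand, we could simply leave them out of the counts. But the outliers may become evident only after their edges have been mixed into the summary.

It is not clear that this difficulty is real. For Vertex Cover, a greedy matching finds a constant-factor solution in one pass. Moreover, a reduction that cuts the stream into two parts cannot show any difficulty when $y^*=0$. Alice, who holds the first part, sends a minimum feedback vertex set of her edges and a topological order of what remains. Bob knows which pairs she holds, namely those he lacks. So he reconstructs the whole tournament outside her set and obtains a 2-approximation from $O(n\log n)$ bits.

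Our instance therefore has three parts. The last player still knows which pairs the other two hold together. We show that she cannot tell which of the two holds a given pair.

### 1.2 Our Results and Contributions

Our main result is the following.

**Theorem 1.** *There is a constant $c$ such that the following holds for all large $n$, where $\xi=2^{c\sqrt{\log n}}$. Let $\alpha,\beta\ge1$, $x^*\le n/(\alpha\xi)$ and $\beta y^*\le x^*/16$. Every one-pass $(\alpha,\beta)$-approximation for* FASTO *that succeeds with probability at least $1/3$ uses at least*
$$\frac{\min\{x^{*3/2},\ (nx^*)^{2/3}\}}{\alpha^5\,\xi}$$
*bits. This holds even if it only has to output the outliers.*

Take $y^*=0$, so that $\beta$ is arbitrary. For constant $\alpha$, the bound is $n^{1+\Omega(1)}$ once $x^*\ge n^{2/3+\Omega(1)}$, and it reaches $n^{4/3-o(1)}$ at the largest permitted $x^*$. Even $\alpha=n^{1/20}$ requires $n^{1.05-o(1)}$ bits. To our knowledge, this is the first $n^{1+\Omega(1)}$ lower bound for constant-factor approximation of Feedback Vertex Set in tournaments in streams without edge deletions.

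The next theorem limits any strengthening of Theorem 1.

**Theorem 2.** *For every fixed $\epsilon\in(0,1)$, there are one-pass, exponential-time algorithms for* FASTO *that, for all $x^*$ and $y^*$ and with probability $1-O(1/n)$, are*

- *$(7,1+\epsilon)$-approximate using $\tilde O(n^{3/2})$ bits (Section 3.2); and*
- *$(8,1+\epsilon)$-approximate using $\tilde O(n+x^{*2})$ bits (Section 3.3).*

*The second algorithm keeps only a linear sketch of the input.*

Thus, in one pass, the $\tilde O(N)$ memory of [11] can be reduced to $\tilde O(N^{3/4})$ if time is free, but not below $N^{2/3-o(1)}$. We do not determine the exact exponent.

**Separating Few Outliers from Many.** The guarantees of [11] weaken when $x^*>\sqrt n$. For memory, there is a provable difference between small and large $x^*$. A constant approximation needs only $\tilde O(n)$ bits when $x^*\le\sqrt n$, and this fails for $x^*=n^{\theta}$ with $2/3<\theta<1$.

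**Hiding Who Holds an Edge.** We nest two Ruzsa–Szemerédi graphs, a tool brought to streaming lower bounds by Goel, Kapralov and Khanna [10]. Bob selects a matching in the outer graph, and Alice selects matchings in copies of the inner graph. The outliers create many further pairs that either of them could hold. To exploit these pairs, we reuse $O(\ell)$ messages in $\ell^2$ runs. This counting idea comes from simultaneous multiparty communication [2,16]. It does not apply directly to a stream, because Bob's message depends on Alice's. We handle this by resampling Alice's choices conditioned on her message.

### 1.3 Other Related Work

Offline, FAST has a PTAS [12], and Feedback Vertex Set in tournaments has a 2-approximation [14]. The closest streaming lower bounds are due to Ghosh and Kuchlous [8]: $\Omega(n^2)$ bits for exact FAST and $\Omega(\min\{n^2,n/\sqrt\epsilon\})$ for a $(1+\epsilon)$-approximation. For constant factors, these give only $\Omega(n)$. Many other tournament problems can be solved from the in-degrees alone [9]. The closest algorithm is that of Lokshtanov et al. [15], which solves Feedback Vertex Set in tournaments exactly in one pass with $\tilde O(n\cdot\mathrm{poly}(x^*))$ bits. When edges can also be deleted from the stream, Vertex Cover already needs $\Omega(n^2)$ bits for constant factors [7]. Our instances use no deletions.

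### 1.4 Notation and Organization

We write $k=x^*$ and assume that $n$ is large. Logarithms are binary, and $\tilde O$ hides factors polylogarithmic in $n$. A *bad triangle* is a directed 3-cycle. We denote mutual information by $I(\cdot\,;\cdot)$, and "w.h.p." means with probability $1-O(1/n)$. Section 2 proves Theorem 1, Section 3 proves Theorem 2, and Section 4 lists open questions.

## 2 The Lower Bound

Consider an algorithm with $S\ge1$ bits of memory. We may assume that $k$ exceeds a large absolute constant, since otherwise the claimed bound is below 1. The proof has three steps.

**Step 1: Building the Instance.** We construct a random tournament with many disjoint triples, a small fraction of which are bad triangles. A good outlier set must meet many of the bad ones.

**Step 2: Passing to the Core.** We identify a set of random bits that do not affect the last part of the stream, and show that the algorithm nevertheless predicts some of them.

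**Step 3: Reusing Memory States.** We generate $\ell^2$ runs from $O(\ell S)$ bits of information, and show that their predictions add up.

### 2.1 Step 1: Building the Instance

To distinguish auxiliary graphs from the tournament, we say that they have *nodes* and *links*. A matching is *induced* if no other link joins two of its nodes.

**Fact 3 ([3,17]).** *There is a constant $c_0>0$ such that for every $t\ge1$, some bipartite graph $R_t$ with $3t$ nodes on each side has its links partitioned into $t$ induced matchings of a common size between $t/2^{c_0\sqrt{\log t}}$ and $t$.*

**Parameters.** Set
$$\eta=2^{c_0\sqrt{\log n}},\qquad L=256\alpha k\eta^2,\qquad w=\Big\lfloor \frac{n}{19L}\Big\rfloor,$$
$$q=\big\lfloor\min\{L^{1/2},(w^2L)^{1/3}\}\big\rfloor,\qquad t=\lfloor L/q\rfloor .$$
If $c$ is large enough, then $w\ge1$. We have
$$16\le q\le t,\qquad L/2\le tq\le L,\qquad w^2t\ge q^2/2. \tag{1}$$
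Let $r$ and $s$ be the sizes of the matchings of $R_t$ and $R_q$. Then $rs\ge tq/\eta^2\ge128\alpha k$. Put
$$\gamma=\frac{k}{4rs}\le\frac1{512\alpha},\qquad \rho=\frac{k}{4800L}. \tag{2}$$

**Vertices.** The *outer graph* $G$ has $w$ left groups and $w$ right groups of $3t$ nodes each. Between each left group and each right group lies a copy of $R_t$, called a *block*. So the links of $G$ are partitioned into $w^2t$ matchings, each induced in $G$. The *inner graph* is $H=R_q$, with matchings $H_1,\dots,H_q$.

The tournament has a *left vertex* $(u,x)$ for every left node $u$ of $G$ and left node $x$ of $H$. *Right vertices* $(v,y)$ are defined likewise. There are also $rs$ *helper* vertices. This makes at most $19wtq\le n$ vertices, and we add dummy vertices to reach $n$.

A *slot* is a pair $(f,g)$ of links, with $f=uv$ in $G$ and $g=xy$ in $H$. It stands for the vertex pair with left end $(u,x)$ and right end $(v,y)$.

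**Random choices.** The following three kinds of choices are independent.

- Each slot $e$ gets an independent bit $z_e$, equal to 1 with probability $\gamma$.
- Choose a uniform block $\kappa$ and a uniform matching $M$ among its $t$ matchings. Let $O$ contain each node of $\kappa$ independently with probability $\rho$. Put $U=V(M)\cup O$.
- Independently for each link $f$ of $G$, choose a uniform $a_f\in\{1,\dots,q\}$, and let $O_f$ contain each node of $H$ independently with probability $\rho$. Put $U_f=V(H_{a_f})\cup O_f$.

Write $a=(a_f)_f$. A slot $(f,g)$ is *special* if $f\in M$ and $g\in H_{a_f}$. There are $rs$ special slots, and no two share an end. We assign each its own helper.

**The planted ordering.** The ordering $\tau$ begins with the left vertices $(u,x)$ with $u\notin V(M)$. It ends with the right vertices $(v,y)$ with $v\notin V(M)$, followed by the dummies. In between, there is one segment for each $f=uv\in M$, consisting of

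1. the right vertices $(v,y)$ with $y\notin V(H_{a_f})$;
2. for each special slot $(f,g)$, a consecutive *triple*: its right end, its helper, and its left end;
3. the left vertices $(u,x)$ with $x\notin V(H_{a_f})$.

All remaining choices follow a fixed rule, so $\tau$ depends only on $(M,a)$.

**The stream.** Three players insert edges in turn, each in lexicographic order.

- Alice inserts the edge from left end to right end for every slot $(f,g)$ with $g\subseteq U_f$ and $z_{(f,g)}=1$.
- Bob inserts the edge from right end to left end for every slot $(f,g)$ with $f\subseteq U$ and $z_{(f,g)}=0$.
- Carol inserts an edge for every remaining vertex pair, directed forward in $\tau$.

Every pair receives exactly one edge. The triple of a special slot $e$ is a bad triangle exactly when $z_e=1$.

**Lemma 4.** *With probability at least $0.98$, at least $3k/16$ triples are bad triangles, and deleting at most $k$ vertices makes the tournament acyclic.*

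*Proof.* Let $J$ consist of the left and right vertices whose first coordinate lies in $U\setminus V(M)$, together with those whose first coordinate lies on some $f\in M$ and whose second coordinate lies in $U_f\setminus V(H_{a_f})$. We claim that the only backward edges of $\tau$ avoiding $J$ are Alice's edges in special slots.

Consider an edge of Alice in a slot $(f,g)$, with both ends outside $J$. If $f\notin M$, then $f$ has a node outside $V(M)$, because $M$ is induced. So the tail lies in the initial part of $\tau$ or the head lies in the final part, and the edge is forward. If $f\in M$, then $g\subseteq V(H_{a_f})$ by the definition of $J$. Since $H_{a_f}$ is induced, the slot is special.

Now consider such an edge of Bob. Here $f\subseteq V(M)$, so $f\in M$. If $g\in H_{a_f}$, the edge is forward within its triple. Otherwise $g$ has a node outside $V(H_{a_f})$. Then the tail lies in part 1 of the segment or the head lies in part 3, and the edge is again forward. This proves the claim.

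Hence it suffices to delete $J$ and one vertex of each bad triple. We have
$$\mathbb E|J|\le\rho\cdot6t\cdot3q+r\cdot\rho\cdot 6q\le24\rho L=k/200,$$
so $|J|\le k/2$ with probability at least $0.99$. The number of bad triples is binomial with mean $k/4$. As $k$ is large, it lies in $[3k/16,k/2]$ with probability at least $0.99$. ∎

Fix the algorithm's random bits so that, with probability at least $1/4$ over the instance, the event of Lemma 4 holds and the algorithm succeeds. If the output set has more than $\alpha k$ vertices, replace it by the empty set. Call a special slot *flagged* if its triple meets the output.

At most $\alpha k$ slots are flagged. Each unflagged bad triple forces its own backward edge. So on the event above, at least $3k/16-\beta y^*\ge k/8$ bad triples are flagged. Therefore
$$\mathbb E\,\#\{e \text{ flagged}: z_e=1\}\ge k/32. \tag{3}$$

### 2.2 Step 2: Passing to the Core

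Define the *core* $K$ and the *side information* $\Lambda$ by
$$K=\{(f,g): f\subseteq O,\ g\subseteq O_f\},\qquad \Lambda=\big(\kappa,\ O,\ (O_f)_f,\ (z_e)_{e\notin K}\big).$$
Given $\Lambda$, the bits of the core are independent with mean $\gamma$. Whatever its bit, a core slot is filled by Alice or Bob. Hence **Carol's edges are a function of $(\Lambda,a,M)$.**

Let $\sigma_A$ and $\sigma_B$ be the memory states after Alice's and Bob's parts. Then $\sigma_A$ is a function of $(z,(O_f)_f,a)$, and $\sigma_B$ is a function of $(\sigma_A,z,O,M)$.

Put $W=(z,(O_f)_f,\sigma_A)$, and let $\mu_f$ be the conditional distribution of $a_f$ given $W$. Call a link $f$ *exposed* if $\mu_f(a_f)>8/q$. Call a slot $(f,g)$ *useful* if it is flagged, lies in $K$, has bit 1, and $f$ is not exposed.

**Lemma 5.** *The expected number of flagged core slots is at most $\rho^4\alpha k$. If $S\le\rho^4kq/128$, the expected number of useful slots is at least $\rho^4k/64$.*

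*Proof.* Condition on $(z,\kappa,M,a,U,(U_f)_f)$, which determines the stream and the output. This reveals nothing about $O\cap V(M)$ or the sets $O_f\cap V(H_{a_f})$. So each special slot lies in $K$ with conditional probability exactly $\rho^4$. This gives the first claim. By (3), it also shows that the expected number of flagged core slots with bit 1 is at least $\rho^4k/32$.

It remains to account for exposed links. The variables $a_f$ are independent of each other and of $(z,(O_f)_f)$. Hence
$$\sum_f \mathbb E\,\mathrm{KL}(\mu_f\,\|\,\mathrm{uniform})=\sum_f I(a_f;W)\le I(a;W)\le S .$$
In nats, the divergence equals $\frac1q\sum_j\psi(q\mu_f(j))$, where $\psi(x)=x\ln x-x+1$. This function is nonnegative, and $\psi(x)\ge x$ for $x>8$. So the divergence, in nats and hence in bits, is at least the probability given $W$ that $f$ is exposed. Thus at most $S$ links are exposed in expectation.

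The matching $M$ is independent of $(W,a)$, and it contains each link with probability $1/(w^2t)$. Each link of $M$ carries $s\le q$ special slots. By (1), the expected number of special slots on exposed links is at most $qS/(w^2t)\le 2S/q\le\rho^4k/64$. ∎

### 2.3 Step 3: Reusing Memory States

Let $\ell=\lfloor q/16\rfloor$. Draw $(W,\kappa,O)$ as before, and then independently draw

- vectors $a^1,\dots,a^\ell$, each independently from the conditional distribution of $a$ given $W$; and
- a uniformly random sequence $M^1,\dots,M^\ell$ of distinct matchings of the block $\kappa$.

*Run $(i,j)$* is the execution of the algorithm with $a=a^i$ and $M=M^j$. For each $(i,j)$, the tuple $(W,\kappa,O,a^i,M^j)$ has the original distribution, so Lemma 5 applies to every run.

All runs share the core $K$ and the state $\sigma_A$. Consequently, the state after Bob's part depends on $j$ but not on $i$. Denote it by $\sigma_B^j$, and let
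$$\Pi=\big(\sigma_A,\ (a^i)_i,\ (M^j)_j,\ (\sigma_B^j)_j\big).$$

**Lemma 6.** $I(z;\Pi\mid\Lambda)\le(2\ell+1)S$.

*Proof.* Apply the chain rule in the order listed. The state $\sigma_A$ contributes at most $S$. Given $\kappa$, the matchings are independent of $z$, $\Lambda$ and all earlier entries, so they contribute nothing. The states $\sigma_B^j$ contribute at most $\ell S$.

The vectors $a^i$ are independent given $(z,\Lambda,\sigma_A)$. So their contribution is at most $\sum_i I(z;a^i\mid\Lambda,\sigma_A)$. Each term can be computed in the original distribution, in which $a$ is independent of $(z,\Lambda)$:
$$I(z;a\mid\Lambda,\sigma_A)\le I(a;z,\sigma_A\mid\Lambda)=I(a;\sigma_A\mid z,\Lambda)\le S. \qquad ∎$$

**Lemma 7.** *If $S\le\rho^4kq/128$, then $I(z;\Pi\mid\Lambda)\ge\ell^2\rho^4k/256$.*

*Proof.* Let $Y\subseteq K$ be the set of core slots flagged in at least one run. We can finish run $(i,j)$ from the state $\sigma_B^j$, using Carol's edges for $(\Lambda,a^i,M^j)$. So $Y$ is a function of $(\Lambda,\Pi)$. By Lemma 5, $\mathbb E|Y|\le\ell^2\rho^4\alpha k$.

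Condition on $(W,\kappa,O,a^i,M^j)$, and suppose that $(f,g)$ is useful in run $(i,j)$. The link $f$ lies in no other $M^{j'}$. So the slot can be special in another run only if $a^{i'}_f=a^i_f$ for some $i'\ne i$. Since $f$ is not exposed, this has probability at most $8\ell/q\le1/2$. Counting only useful slots that are special in exactly one run, Lemma 5 gives
$$\mathbb E\sum_{e\in Y}z_e\ge\ell^2\rho^4k/128 .$$
Let $\phi=\sum_{e\in Y}(z_e-2\gamma)$. By (2), $\mathbb E\phi\ge\ell^2\rho^4k/256$.

Let $P$ be the distribution of $(z,\Lambda,\Pi)$. Let $Q$ be the distribution with the same marginals on $(z,\Lambda)$ and $(\Lambda,\Pi)$ in which $z$ and $\Pi$ are independent given $\Lambda$. Under $Q$ and given $(\Lambda,\Pi)$, the bits in $Y$ are independent with mean $\gamma$. Since $1+\gamma\le2^{2\gamma}$, we have $\mathbb E_Q2^\phi\le1$. The Donsker–Varadhan inequality now gives
$$I(z;\Pi\mid\Lambda)=\mathrm{KL}(P\|Q)\ge\mathbb E_P\phi-\log\mathbb E_Q2^\phi\ge\ell^2\rho^4k/256. \qquad ∎$$

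*Proof of Theorem 1.* Either $S>\rho^4kq/128$, or Lemmas 6 and 7 give $S\ge\rho^4k\ell/768$. In both cases, $S=\Omega(\rho^4kq)$. We have $\rho=\Omega(1/(\alpha\eta^2))$. Since $w\ge n/(38L)$, we also have $q=\Omega(\min\{L^{1/2},(n^2/L)^{1/3}\})$. Therefore
$$S=\Omega\!\left(\frac{\min\{k^{3/2},(nk)^{2/3}\}}{(\alpha\eta^2)^{13/3}}\right),$$
which implies the theorem for large enough $c$. ∎

## 3 Algorithms with Subquadratic Memory

Fix a promised solution, with outlier set $X^*$ and backward edge set $E^*$. Our algorithms abort if they exceed their memory bounds.

### 3.1 Common Tools

We use standard *sparse recovery*. A vector over $\mathbb F_2$ of length at most $n^2$ with at most $B$ ones is determined by $O(B\log n)$ fixed parities. With $O(\log n)$ further random parities, the decoder, on any given vector, either recovers it or reports failure, except with probability $n^{-5}$. We view tournaments and graphs as vectors indexed by vertex pairs.

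**Lemma 8.** *Let $P$ contain each pair independently with probability $p=\min\{1,C\epsilon^{-2}n\log n/y^*\}$, where $C$ is a large constant and $p=1$ if $y^*=0$. W.h.p. the following holds for every $Z\subseteq V$. Among all ways to delete at most $k$ vertices from $T-Z$ and order the rest, any one with the fewest backward edges in $P$ has at most $(1+\epsilon)y^*$ backward edges.*

*Proof.* Assume $p<1$. Apply Chernoff bounds and a union bound to the at most $2^nn!$ ordered subsets of $V$. W.h.p., those with at most $y^*$ backward edges have at most $(1+\epsilon/2)py^*$ of them in $P$, and those with more than $(1+\epsilon)y^*$ have more. The promised solution, restricted to $V\setminus Z$, is of the first kind. ∎

Next, we predict edges by the weighted majority rule of Littlestone and Warmuth [13]. As in the primal-dual step of [11], we discard a vertex once it has been charged too often.

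Given a list $F$ of edges, give each ordering of $V$ the weight $2^{-b}$, where $b$ is the number of edges of $F$ that it makes backward. The tournament $h_F$ orients each pair as the weighted majority of orderings does, with ties broken by a fixed rule. Put
$$\lambda=\lceil10n\log n/k\rceil,\qquad m=3k\lambda=\Theta(n\log n).$$
Let $X(F)$ be the set of vertices incident to at least $\lambda$ edges of $F$. An edge of $T$ is a *mistake* for $F$ if it lies in neither $F$ nor $h_F$ and has no end in $X(F)$.

**Lemma 9.** *Suppose that $F$ is built from the empty list by appending one mistake at a time, and that it contains at most $n\log n$ edges of $E^*$. Then $|F|\le m$ and $|X(F)|\le6k$.*

*Proof.* Every vertex is incident to at most $\lambda$ edges of $F$. So the promised ordering, extended arbitrarily to $X^*$, has weight at least $2^{-k\lambda-n\log n}$. The total weight starts at $n!$, and each mistake multiplies it by at most $3/4$. Hence $|F|\log(4/3)\le k\lambda+2n\log n\le1.2k\lambda$. This gives $|F|\le3k\lambda$ and $|X(F)|\le2|F|/\lambda\le6k$. ∎

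For such a list, any edge of $h_F$ can be computed in $\tilde O(n)$ bits by enumerating orderings.

### 3.2 When the Target Number of Outliers is Arbitrary

If $y^*\ge n^{3/2}$, we store the $\tilde O(n^{3/2})$ edges sampled in Lemma 8 and apply the lemma with $Z=\emptyset$. So assume $y^*<n^{3/2}$.

We cannot remove a discarded vertex's past edges from a sketch. Instead, we replace its future edges by predictions that agree with most of its past.

Step $i$ processes the $i$th edge. Let $F_i$ be the list at the start of step $i$, and let $F_\infty$ be the final list. For a pair $e$, let $i(e)$ be the first step during which an end of $e$ enters $X(F)$, or $\infty$ if there is none. The *guess* $\hat T$ orients each pair $e$ as $h_{F_{i(e)}}$ does.

**Algorithm 1.** Start with an empty list $F$ and an empty sample. Maintain a sparse recovery sketch, with $B=\lceil7m\sqrt n\ln n\rceil$, of a tournament $T'$ that is written one pair at a time. When an edge $e$ arrives:

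1. If $e$ has an end in $X(F)$, write its orientation in $\hat T$, which is already determined.
2. Otherwise, write $e$, and add it to the sample with probability $n^{-1/2}$.
3. While the sample contains a mistake for $F$, append one to $F$ and record the current step number with it.

W.h.p. the sample has $O(n^{3/2})$ edges, of which at most $n\log n$ lie in $E^*$. So Lemma 9 applies. The next proof is an Occam's razor argument [4].

**Lemma 10.** *W.h.p., $T'$ and $\hat T$ differ on at most $B$ pairs.*

*Proof.* Let $\Delta$ be the set of edges $e$ of $T$ that arrive no later than step $i(e)$ and lie in neither $\hat T$ nor $F_\infty$. The two tournaments can differ only on $\Delta\cup F_\infty$.

We claim that no edge of $\Delta$ is sampled. Between steps, the sample contains no mistake. So a sampled edge $e$ that arrives before step $i(e)$ lies in $F_{i(e)}$ or $h_{F_{i(e)}}$. If $e$ arrives in step $i(e)$, then $F$ grows in that step, and the first edge appended can only be $e$. This proves the claim.

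Toss the sampling coins for all edges in advance. Since the stream is fixed, the list $F_\infty$ and its step numbers determine $\Delta$. There are at most $n^{5m}$ such records of length at most $m$. For a fixed record with $|\Delta|>6m\sqrt n\ln n$, all coins on $\Delta$ fail with probability at most $n^{-6m}$. A union bound completes the proof. ∎

At the end of the stream, we subtract the sketch of $\hat T$ and recover the difference. This gives access to $T'$, which equals $T$ outside $X(F)$. Exhaustive search then finds at most $k$ further outliers and an ordering with at most $y^*$ backward edges. We have used at most $7k$ outliers and $\tilde O(n^{3/2})$ bits, which proves the first part of Theorem 2.

### 3.3 When the Target Number of Outliers is Small

Here we find mistakes after the stream has ended. We use random vertex colorings as in [6], and a fresh sketch for each round as in [1]. Let $d=\lceil2\log n\rceil+1$.

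**Lemma 11.** *For every $b\ge1$, there is a random linear sketch of $\tilde O(b+k^2)$ bits with the following property. Fix a graph $\Gamma$ on $V$ and a set $Z$ such that $|Z|\le7k$ and $\Gamma-Z$ has at most $b$ edges. With probability $1-O(n^{-2})$, from $Z$ and the sketch of $\Gamma$ we can compute a set $R'$ with $|R'|\le k/d$ and the graph $\Gamma-(Z\cup R')$.*

*Proof.* Color the vertices independently and uniformly with $64k$ colors. The colors of its two ends assign each pair to a *cell*. For each cell, keep a sparse recovery sketch for $\lceil4(1+bd/k^2)\rceil$ edges. Repeat this independently $\lceil4\log n\rceil$ times.

Let $R_0$ be the set of vertices of degree above $2bd/k$ in $\Gamma-Z$, so $|R_0|\le k/d$. Fix $u,v\notin Z\cup R_0$ and one repetition. A vertex of $Z\cup R_0$ shares a color with $u$ or $v$ with probability at most $1/4$. The expected number of edges of $\Gamma-(Z\cup R_0)$ in the cell of $uv$ is at most
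$$1+\frac{2\cdot2bd/k}{64k}+\frac{2b}{(64k)^2}\le1+\frac{bd}{k^2}.$$
By Markov's inequality, the cell is within its capacity with probability at least $1/2$. So with probability $1-O(n^{-2})$, every pair outside $Z\cup R_0$ lies in a recovered cell, and no cell is recovered wrongly. Let $R'$ be a smallest set such that all pairs outside $Z\cup R'$ lie in recovered cells. ∎

Put $D_i=n^2/2^i$ and $D=C'(y^*+m)\log n$, where $C'$ is a large constant. There is one round for each $i\ge0$ with $D_i\ge D$. For round $i$, let $P_i$ contain each pair independently with probability $20m\ln n/D_i$. Let $P$ be as in Lemma 8. During the stream, we keep independent sketches from Lemma 11, with a large enough $b=\tilde O(n)$, of the restrictions of $T$ to each $P_i$ and to $P$.

The expected number of edges of $E^*$ in $\bigcup_iP_i$ is at most $40m/C'$, so w.h.p. it is at most $n\log n$. We will append only edges of $\bigcup_iP_i$ to $F$, so Lemma 9 applies.

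After the stream, start with $F$ and $R$ empty, and always write $Z=X(F)\cup R$. The set $R$ will be the union of at most $d$ sets from Lemma 11, so $|Z|\le7k$. We maintain the following invariant, which is trivial for $i=0$:

*At the start of round $i$, at most $D_i$ edges of $T-Z$ lie outside $h_F$.*

In round $i$, let $\Gamma$ consist of the pairs of $P_i$ on which $T$ and $h_F$ differ. We obtain its sketch by linearity. The set $P_i$ is independent of earlier rounds, so by a Chernoff bound $\Gamma-Z$ has $\tilde O(n)$ edges, except with exponentially small probability. Apply Lemma 11 and add $R'$ to $R$. We now know all edges of $T-Z$ in $P_i$. Append mistakes among them to $F$ until none is left.

To restore the invariant, note that there are at most $n^{3m}$ possible pairs $(F,R)$. Suppose that a fixed pair has more than $D_i/4$ mistakes with no end in $R$. Then $P_i$ misses all of them with probability at most $n^{-5m}$. So, except with probability $n^{-2m}$, the round ends with at most $D_i/4+|F|\le D_{i+1}$ edges of $T-Z$ outside $h_F$.

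When the rounds are over, fewer than $D$ edges of $T-Z$ lie outside $h_F$. Since $pD=\tilde O(n)$, one more application of Lemma 11 enlarges $R$ and recovers all edges of $T-Z$ in $P$. Lemma 8 then gives at most $k$ further outliers and an ordering with at most $(1+\epsilon)y^*$ backward edges. There are at most $8k$ outliers in total, and the failure probabilities sum to $O(1/n)$. This completes the proof of Theorem 2. ∎

## 4 Conclusions

Allowing outliers raises the worst-case memory of one-pass, constant-factor ranking from $\tilde O(n)$ to somewhere between $n^{4/3-o(1)}$ and $\tilde O(n^{3/2})$ bits. Three questions remain. The first is the exact exponent. The second is the largest $x^*$ for which $\tilde O(n)$ bits suffice; among $x^*=n^\theta$ with $\theta<1$, we have placed the threshold between $1/2$ and $2/3$. Finally, our proof says nothing about a second pass. A multi-pass lower bound would be a step toward learning how many of the $O(\log n)$ parallel rounds in [11] are needed.
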